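\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\tilde{\mathcal{L}}}

\title{A Short Proof that InfoNCE Learns\\ Cluster-Preserving Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning is expected to recover the clusters in a dataset, although it is only told which samples are augmentations of one another. The main theorem of Parulekar, Collins, Shanmugam, Mokhtari and Shakkottai supports this expectation for the InfoNCE loss with any finite number of negative samples: for a realizable class of $d$-bit representations with intertwined augmentations, the minimizers are exactly the uniform, cluster-preserving representations. We give a short, elementary proof. After the loss is summed over the choices of anchor in a batch, its second differences form a matrix that is diagonally dominant up to scaling, by the triangle inequality. The theorem follows by replacing samples one at a time. The proof covers every dimension and every number of negative samples, under the explicit condition $\beta\ge\log(12d)$ on the inverse temperature.
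\end{abstract}

\section{Introduction}

Contrastive learning (CL) trains a representation on unlabeled images by pulling each image towards its augmentations and pushing it away from randomly drawn negative samples, most often through the InfoNCE loss \citep{oord2018}. When different images have disjoint augmentation sets, the loss alone cannot reveal which images are related, and this information has to come from the function class \citep{saunshi2022,haochen2022}.

\citet{parulekar2023} made this precise for representations with values in the hypercube $\cH_d=\{-1,1\}^d$. They assume that no available classifier can split a cluster without separating some image from one of its augmentations, and that a uniform, cluster-preserving representation is available. Their main result (Theorem~4.5 in the arXiv version) says that such representations are then exactly the minimizers of the InfoNCE loss. It allows any number $\ell\ge1$ of negative samples, and asks that $d>3$ and $\beta>c\log d$ for a sufficiently large absolute constant $c$.

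The difficulty is to show that the negative samples favor the uniform distribution on $\cH_d$. The loss is a polynomial of degree $\ell+1$ in the $2^d$ vertex probabilities, while the condition on $\beta$ may not depend on $\ell$.

\vspace{0.05in}
\noindent\textbf{Main Contributions.} We give a self-contained proof of this theorem that rests on one matrix estimate.

\vspace{0.05in}
\noindent\textbf{(Realizable Setting)} We prove the theorem for all $d,\ell\ge1$ and $\beta\ge\log(12d)$, which contains the original statement with $c=3$. The original argument runs a Markov chain on the hypercube, computes the induced transitions of Hamming distances in five cases, compares distance distributions, and expands a binomial sum in which the leading terms cancel. Ours needs none of these steps. It uses the symmetry of the hypercube, the triangle inequality, linear bounds on $\log(1+s)$, and one row sum.

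\vspace{0.05in}
\noindent\textbf{(Necessity of Large $\beta$)} A short example shows that the statement is false for every $c<1/2$. Thus our condition on $\beta$ is asymptotically within a factor of two of the best possible.

\subsection{Related Work}

The closest work is that of \citet{parulekar2023}, which contains the only earlier proof of the theorem that we know. The model, the statement, and the reduction to a problem about distributions (Appendix~\ref{app:theorem}) are theirs. What we replace is the proof of their uniformity lemma. Their results on downstream tasks and on the agnostic setting are separate, and we do not revisit them.

On the sphere, \citet{wang2020} showed that alignment and uniformity are optimal in the limit of infinitely many negative samples, using positive definiteness of the Gaussian kernel. \citet{zhao2026} give a recent proof of uniqueness in that limit. \citet{koromilas2024} treat individual mini-batches and kernel losses, and list the minimizer of the expected finite-batch InfoNCE loss on the sphere as unknown. \citet{awasthi2022} handle finitely many negative samples by convexity and symmetry, averaging the inner products between class embeddings to obtain a regular simplex. That averaging is not available when the embeddings must be vertices of $\cH_d$.

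Our argument uses a known principle: if a symmetric kernel is conditionally positive definite in two of its arguments whenever the others are fixed, then its energy is convex, and so an invariant measure minimizes it. See \citet[Corollary~3.7 and Theorem~5.1]{bilyk2021}, and the related convexity criteria for Bernstein polynomials of \citet{chang1984}. We prove the few lines of it that we need. The new step is Lemma~\ref{lem:matrix}, which shows that the symmetrized InfoNCE loss is such a kernel.

\section{Problem Formulation}

We recall the parts of the model of \citet{parulekar2023} that enter the theorem. Logarithms are natural, and $x\sim B$ denotes a uniform draw from a finite set $B$.

\textbf{Images and augmentations.} The dataset $D$ consists of a set $D_\circ$ of natural images together with a nonempty set $A(x)$ of augmentations of each $x\in D_\circ$. A positive pair is drawn as $x\sim D_\circ$, $x^+\sim A(x)$, so every such pair has positive probability.

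\textbf{Clusters.} The images are partitioned into clusters according to their content. Augmentation does not change content, so $A(x)$ lies in the cluster of $x$.

\textbf{Representations.} Let $\cF$ be a class of functions $D\to\{-1,1\}$. A representation is a map $g=(f_1,\dots,f_d)\in\cG\coloneqq\cF^d$. We write $p_g$ for the law of $g(x)$ when $x\sim D_\circ$, and $\cU$ for the uniform distribution on $\cH_d$.

\subsection{InfoNCE loss}

Draw a positive pair $(x,x^+)$ and, independently of it and of each other, negative samples $x_1^-,\dots,x_\ell^-\sim D_\circ$. We call $x$ the anchor. The loss at inverse temperature $\beta>0$ is
\begin{align}
\cL(g)&\coloneqq-\beta\,\E\big[g(x)^\top g(x^+)\big]+\E\log\bigg(e^{\beta g(x)^\top g(x^+)}+\sum_{i=1}^\ell e^{\beta g(x)^\top g(x_i^-)}\bigg)\nonumber\\
&=\E\log\bigg(1+\sum_{i=1}^\ell e^{\beta\left(g(x)^\top g(x_i^-)-g(x)^\top g(x^+)\right)}\bigg).\label{eq:loss}
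\end{align}
Replacing $g(x)^\top g(x^+)$ by its largest possible value $d$ turns \eqref{eq:loss} into $\tL(p_g)$, where
\begin{equation}\label{eq:tL}
\tL(p)\coloneqq\E\log\bigg(1+\sum_{i=1}^\ell e^{\beta(y^\top y_i-d)}\bigg),\qquad y,y_1,\dots,y_\ell\ \text{i.i.d.\ with law }p.
\end{equation}

\section{Bounded Function Class}

Augmentations carry information about clusters through the following restriction on $\cF$.

\begin{definition}[Clean Function]
We call $f\in\cF$ \emph{clean} if $f(x^+)=f(x)$ whenever $x\in D_\circ$ and $x^+\in A(x)$.
\end{definition}

\begin{assumption}[Intertwined Augmentations]\label{as:intertwined}
If $f\in\cF$ is not constant on a cluster, then that cluster contains a natural image $x$ with $f(x^+)\ne f(x)$ for some $x^+\in A(x)$.
\end{assumption}

Under this assumption, the clean members of $\cF$ are exactly those that are constant on every cluster.

\section{Results for the Realizable Setting}

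The minimizers will be described by two properties.

\begin{definition}[Cluster-Preserving]
We call $g\in\cG$ \emph{cluster-preserving} if it is constant on every cluster.
\end{definition}

\begin{definition}[Uniform]
We call $g\in\cG$ \emph{uniform} if $p_g=\cU$.
\end{definition}

\begin{assumption}[Realizability]\label{as:realizable}
Some member of $\cG$ has both of these properties.
\end{assumption}

The key lemma concerns only distributions on the hypercube.

\begin{lemma}\label{lem:uniform}
Let $d,\ell\ge1$ and $\beta\ge\log(12d)$. Then $\tL(p)>\tL(\cU)$ for every distribution $p\ne\cU$ on $\cH_d$.
\end{lemma}

\begin{proof}[Proof sketch]
The $\ell+1$ samples in \eqref{eq:tL} are exchangeable, so we may let each of them serve as the anchor and add the losses. Start with a batch of uniform samples and replace them, one at a time, by samples from $p$. By symmetry, the first replacement does not change the expected total. Each later replacement increases it by strictly more than the previous one did, because the difference of the two increments is a positive definite quadratic form in $p-\cU$. Appendix~\ref{app:lemma} gives the complete proof.
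\end{proof}

The main theorem follows from the lemma in a few lines, given in Appendix~\ref{app:theorem}.

\begin{theorem}\label{thm:main}
Let $d,\ell\ge1$ and $\beta\ge\log(12d)$. Under Assumptions~\ref{as:intertwined} and~\ref{as:realizable}, the global minimizers of $\cL$ over $\cG$ are exactly the representations that are uniform and cluster-preserving.
\end{theorem}

For $d>3$ we have $d^3>12d$, so the theorem applies whenever $\beta>3\log d$. This is Theorem~4.5 of \citet{parulekar2023} with $c=3$.

\subsection{Necessity of Large $\beta$}

The logarithmic growth of $\beta$ cannot be removed. The next statement, proved in Appendix~\ref{app:lower}, plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $\ell=1$ and $\beta=\frac12\log(d/2)$. For all sufficiently large $d$, there are a dataset and a class $\cF$ satisfying Assumptions~\ref{as:intertwined} and~\ref{as:realizable} for which no uniform representation minimizes $\cL$.
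\end{theorem}

\section{Conclusion}

The preference of the InfoNCE loss for uniform, cluster-preserving representations follows from a diagonal dominance estimate that holds for each batch separately, whatever its size. The smallest threshold on $\beta$ that works for all $\ell$ lies between $\frac12\log d-O(1)$ and $\log d+O(1)$. We have not determined its leading constant.

\appendix

\section{Proof of Theorem \ref{thm:main}}

Let $h$ denote Hamming distance. For vertices $a,b\in\cH_d$ and a list of vertices $y_1,\dots,y_m$, define
\[
K_{ab}\coloneqq e^{\beta(a^\top b-d)}=e^{-2\beta h(a,b)},\qquad
\Phi(y_1,\dots,y_m)\coloneqq\sum_{i=1}^m\log\sum_{j=1}^mK_{y_iy_j}.
\]
The function $\Phi$ is symmetric in its arguments and equals $0$ on the empty list.

\subsection{Proof of Lemma \ref{lem:uniform}}\label{app:lemma}

\begin{proof}
Put $n=\ell+1\ge2$. For $0\le k\le n$, let $\phi_k$ be the expectation of $\Phi$ on $n$ independent samples, of which $k$ have law $p$ and the rest have law $\cU$. Since $K_{aa}=1$, we have $\phi_0=n\tL(\cU)$ and $\phi_n=n\tL(p)$.

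Flipping the signs of a fixed set of coordinates preserves $K$ and $\cU$, and such flips take any vertex to any other. Hence, for independent uniform $y_2,\dots,y_n$, the value $\E\,\Phi(a,y_2,\dots,y_n)$ does not depend on $a$. This gives $\phi_1=\phi_0$.

Now let $v=p-\cU\ne0$ and $0\le k\le n-2$. Let $Z$ be a list of $n-2$ independent samples, $k$ from $p$ and the rest from $\cU$. Then
\[
\phi_{k+2}-2\phi_{k+1}+\phi_k=\E_Z\sum_{a,b\in\cH_d}v_av_b\,\Phi(a,b,Z)=\E_Z\big[v^\top M^Zv\big]>0,
\]
where $M^Z$ is the positive definite matrix of Lemma~\ref{lem:matrix} below. The second equality holds because $\sum_av_a=0$, so terms that do not depend on both $a$ and $b$ contribute nothing. Thus the increments $\phi_{k+1}-\phi_k$ start at $0$ and strictly increase, and $\phi_n>\phi_0$.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $\beta\ge\log(12d)$, and let $Z$ be any finite list of vertices, possibly empty. Then the symmetric matrix
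\[
M^Z_{ab}\coloneqq\Phi(a,b,Z)-\Phi(a,Z)-\Phi(b,Z)+\Phi(Z),\qquad a,b\in\cH_d,
\]
is positive definite.
\end{lemma}

\begin{proof}
Sums over $z\in Z$ count repetitions. Put $S_a=\sum_{z\in Z}K_{az}$ and $T_a=1+S_a$. Collecting the terms anchored at $a$, at $b$, and at each $z\in Z$ gives, also when $a=b$,
\[
M^Z_{ab}=\underbrace{\log\Big(1+\frac{K_{ab}}{T_a}\Big)+\log\Big(1+\frac{K_{ab}}{T_b}\Big)}_{P_{ab}\,\ge\,0}
-\underbrace{\sum_{z\in Z}\log\Big(1+\frac{K_{az}K_{bz}}{S_z(S_z+K_{az}+K_{bz})}\Big)}_{Q_{ab}\,\ge\,0},
\]
where we used $(S_z+K_{az})(S_z+K_{bz})=S_z(S_z+K_{az}+K_{bz})+K_{az}K_{bz}$.

We bound both parts in terms of the matrix $W_{ab}\coloneqq\sqrt{K_{ab}}$. The triangle inequality for $h$ says that $K_{az}\ge K_{ab}K_{bz}$. Summing over $z\in Z$ and adding $K_{ab}$, we get
\begin{equation}\label{eq:triangle}
S_a+K_{ab}\ge K_{ab}T_b\qquad\text{for all }a,b\in\cH_d.
\end{equation}
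In particular $T_a\ge K_{ab}T_b$, so $T_a\ge W_{ab}\sqrt{T_aT_b}$, and the same bound holds for $T_b$. Since $s\log2\le\log(1+s)\le s$ on $[0,1]$,
\begin{equation}\label{eq:P}
T_aP_{aa}\ge2\log2,\qquad\sqrt{T_aT_b}\,P_{ab}\le2W_{ab}.
\end{equation}
Applying \eqref{eq:triangle} to the pairs $(z,a)$ and $(z,b)$ shows that $S_z+K_{az}+K_{bz}$ is at least each of $K_{az}T_a$ and $K_{bz}T_b$, and hence at least their geometric mean $W_{az}W_{zb}\sqrt{T_aT_b}$. Using $\log(1+s)\le s$,
\begin{equation}\label{eq:Q}
\sqrt{T_aT_b}\,Q_{ab}\le\sum_{z\in Z}\frac{W_{az}W_{zb}}{S_z}\le\sum_{z\in\cH_d}W_{az}W_{zb}=(W^2)_{ab}.
\end{equation}
The second inequality holds because a vertex $z$ occurs in $Z$ at most $S_z$ times.

Every row of $W$ sums to $r=(1+e^{-\beta})^d\le e^{1/12}\le\frac{12}{11}$, and so every row of $W^2$ sums to $r^2$. By \eqref{eq:P} and \eqref{eq:Q}, the symmetric matrix $N_{ab}\coloneqq\sqrt{T_aT_b}\,M^Z_{ab}$ satisfies
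\[
N_{aa}-\sum_{b\ne a}|N_{ab}|\;\ge\;2\log2-2(r-1)-r^2\;\ge\;2\log2-\frac{166}{121}\;>\;0,
\]
as $166/121<1.38<2\log2$. For $w\ne0$, the inequality $2|w_aw_b|\le w_a^2+w_b^2$ now gives $w^\top Nw\ge\sum_aw_a^2\big(N_{aa}-\sum_{b\ne a}|N_{ab}|\big)>0$. Thus $N$ is positive definite, and so is $M^Z$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:theorem}

\begin{proof}
For every $g\in\cG$, the bound $g(x)^\top g(x^+)\le d$ in \eqref{eq:loss} and Lemma~\ref{lem:uniform} give
\[
\cL(g)\;\ge\;\tL(p_g)\;\ge\;\tL(\cU).
\]
The logarithm in \eqref{eq:loss} is strictly decreasing in $g(x)^\top g(x^+)$, and every positive pair has positive probability. So the first inequality is an equality exactly when $g(x)=g(x^+)$ for all positive pairs, that is, when every coordinate of $g$ is clean. By Assumption~\ref{as:intertwined}, this happens exactly when $g$ is cluster-preserving. By Lemma~\ref{lem:uniform}, the second inequality is an equality exactly when $g$ is uniform. Assumption~\ref{as:realizable} provides a representation with both properties. Hence $\min_{\cG}\cL=\tL(\cU)$, and the minimum is attained exactly by the uniform, cluster-preserving representations.
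\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Take $2^d$ clusters with equally many natural images, and let $\cF$ consist of all binary functions that are constant on each cluster. Both assumptions hold, and $\cL(g)=\tL(p_g)$ for every $g\in\cG$. Choose $g$ to send two clusters to each vertex that has an even number of coordinates equal to $-1$.

Two independent samples are at Hamming distance $k$ with probability $2^{-d}\binom dk(1+(-1)^k)$ under $p_g$, and with probability $2^{-d}\binom dk$ under $\cU$. Since $e^{-2\beta}=2/d$,
\[
2^d\big(\tL(p_g)-\tL(\cU)\big)=\log2+\sum_{k=1}^d(-1)^k\binom dk\log\big(1+(2/d)^k\big).
\]
For each $k\ge1$, the quantity $\binom dk\log(1+(2/d)^k)$ is at most $2^k/k!$ and tends to $2^k/k!$ as $d\to\infty$. By dominated convergence, the right side tends to $\log2+e^{-2}-1<0$. So for large $d$, the loss of $g$ is smaller than that of every uniform representation.
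\end{proof}

\end{document}
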